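\documentclass[onecolumn,12pt]{IEEEtran}
\usepackage{amsmath,amssymb,bbm,enumerate}
\allowdisplaybreaks
\newtheorem{theorem}{Theorem}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{remark}[theorem]{Remark}
\newenvironment{pf}[1][Proof]{\par\smallskip\noindent{\it #1: }}{\hfill$\blacksquare$\par\medskip}
\newcommand{\tr}{\operatorname{Tr}}
\newcommand{\supp}{\operatorname{supp}}
\newcommand{\1}{\mathbbm{1}}
\newcommand{\ox}{\otimes}
\newcommand{\mc}{\mathcal}
\newcommand{\la}{\langle}
\newcommand{\ra}{\rangle}

\begin{document}
\title{Exact Order of the Success Probability for Entanglement-Assisted
Communication above Capacity}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We find the optimal success probability of entanglement-assisted classical
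communication, up to factors independent of the blocklength $n$, for every
finite-dimensional quantum channel and every fixed rate above capacity. This
sharpens the theorem of Li and Yao (arXiv:2209.00555), which gives its
exponential rate of decay. When that exponent is attained at a finite R\'enyi
order $\alpha$, the prefactor is $n^{-1/2}\Gamma_n^{(\alpha-1)/\alpha}$, where
single-letter conditions select $\Gamma_n$ from $n^{-1/2}$, $n^{-1/4}$, $1$,
$\log n$, $n^{1/4}$ and $n^{1/2}$. When it is attained at infinite order, the
prefactor is constant. No symmetry or commutativity is assumed, and the inputs
may be entangled across all channel uses. The result extends to non-signaling
assistance and to the transmission of quantum information. It does not extend to
feedback: we give a channel and an interval of rates for which feedback gains a
factor of order at least $n^{1/4}$.
\end{abstract}

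\section{Introduction}
Shared entanglement gives the quantum channel coding problem a single-letter
answer. The entanglement-assisted capacity $C_E(\mc N)$ of a channel $\mc N$ is
its largest mutual information~\cite{BSST}, and at rates $R>C_E(\mc N)$ the
success probability of every code tends to zero~\cite{BDHSW}. Gupta and
Wilde~\cite{GW} bounded this probability by $e^{-n\,sc(R)}$, where $sc(R)$ is a
transform of the sandwiched R\'enyi information of $\mc N$. Cooney, Mosonyi and
Wilde~\cite{CMW} proved the same bound in the presence of quantum feedback. Li
and Yao~\cite{LY} showed that the exponent is achievable, so that the optimal
success probability is $e^{-n\,sc(R)+o(n)}$. A second proof is due to Oufkir and
Berta~\cite{OB}, who compared entanglement-assisted codes with the semidefinite
program of Matthews and Wehner~\cite{MW} up to a polynomial in $n$.

These results leave the factor $e^{o(n)}$ undetermined. For constant composition
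codes on classical channels, Cheng and Nakibo\u{g}lu~\cite{CN} bounded it by
$O(n^{-1/(2\alpha)})$, with $\alpha$ the optimal R\'enyi order. They expected
$n^{-1/2}$ for singular symmetric channels, and they singled out the removal of
symmetry hypotheses as the main difficulty. A quantum channel presents a further
obstacle. Its input can be entangled across the channel uses, and then there is
no sum of independent variables to which the Berry--Esseen theorem applies. At a
fixed error probability this obstacle was recently overcome by Fang and
Song~\cite{FS}. They determined the logarithm of the optimal code size up to
$O(\log n)$ for all channels, and up to $O(1)$ for some special classes. Their
results do not cover fixed rates above capacity.

In this paper we determine the factor $e^{o(n)}$ up to constants, for all
finite-dimensional channels and all fixed $R>C_E(\mc N)$
(Theorem~\ref{thm:main}). If the optimal order $\alpha$ is finite and the channel
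does not begin by measuring its input, the factor is $n^{-1/(2\alpha)}$,
$n^{-1/2}$ or $n^{-1+1/(2\alpha)}$, depending on which of two commutators vanish.
For the other channels, the answer also involves parts of the input space that
are used only $O(\sqrt n)$ times. The theorem applies equally to non-signaling
codes and yields the corresponding result for quantum messages. It also shows
that feedback, which cannot change the exponent, can change the prefactor.

The main new step is an anti-concentration bound that holds for all entangled
inputs and loses only a constant. We write a tensor power of the Stinespring
vector as an average of slightly perturbed tensor powers, each multiplied by a
weight operator. The weights absorb further perturbations of size $n^{-1/2}$ per
copy, and this reduces the required operator norm estimate to a single copy.

Several ideas come from earlier work. Tilting followed by a local estimate is the
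method of Bahadur and Ranga Rao~\cite{BR}. The role of singular channels is known
from Altu\u{g} and Wagner~\cite{AW}, and that of rarely used letters from the
exotic channels of~\cite{PPV}. Irreducible input blocks, a tripartite information
density and band-limited cutoffs appear, at R\'enyi order one, in~\cite{FS}. The
quantity that we estimate is a $K$-functional of interpolation theory~\cite{BL};
see~\cite{JP} for the use of such functionals with independent noncommutative
copies.

Section~\ref{sec:pre} sets up the notation and describes the optimizers of the
R\'enyi information. Section~\ref{sec:res} states the results. The upper bound on
the success probability is proved in Section~\ref{sec:up} and the lower bound in
Section~\ref{sec:low}. Section~\ref{sec:end} lists what remains open.

\section{Preliminaries}\label{sec:pre}
\subsection{Notation and basic properties}
Systems are finite-dimensional and logarithms are natural. We write
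$a\lesssim b$ if $a\le Cb$ for all large $n$, and $a\asymp b$ if also
$b\lesssim a$. The positive constants $c,C$ may change from line to line. They
may depend on the channel and the rate, but not on $n$. The operator norm is
$\|\cdot\|$ and the Hilbert--Schmidt norm is $\|\cdot\|_2$. For an operator $X$
on one copy of a system, $X^{(n)}$ is the sum of its $n$ copies. For a Schwartz
function $\psi$ we write $\psi(x)=\int\hat\psi(t)e^{itx}dt$.

For a vector $y$ in $ABE$, let $[y]_K$ be the marginal of $|y\ra\la y|$ on a
subsystem $K$, let $\bar K$ be the complementary subsystem, and put
$|y|_K:=\|[y]_K\|^{1/2}$. We use the following standard facts.
\begin{enumerate}[(F1)]
\item $|y|_K$ is the operator norm of $y$ read as a matrix between $K$ and
$\bar K$. It is multiplicative under tensor products, and
$|Ty|_K\le\|T\|\,|y|_K$ if $T$ acts on $K$ or on $\bar K$. For $S>0$ on $B$, we
have $[y]_{AB}\le\1\ox S$ if and only if $|S^{-1/2}y|_E\le1$.
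\item If $X$ is a sum of Hermitian operators on $A$, on $B$ and on $E$, then
$e^{itX}$ is a product of local unitaries. Hence
$|\psi(X-k)y|_K\le\|\hat\psi\|_{L^1}|y|_K$ for all real $k$.
\item Let $[y]_K>0$ and let $L$ be Hermitian on $\bar K$. By the Schmidt
decomposition, $L$ commutes with $[y]_{\bar K}$ if and only if $Ly=ay$ for a
Hermitian $a$ on $K$ that commutes with $[y]_K$. Such an $a$ is unique.
\item If $0\le\omega\le Z_0+Z_1$ with $Z_0\ge0$ and $Z_1>0$, then
$T_i:=Z_i(Z_0+Z_1)^{-1}$ satisfy $T_0+T_1=\1$ and $T_i\omega T_i^\dagger\le Z_i$.
\item Let $\Xi$ be a sum of $n$ i.i.d.\ real variables, uniformly bounded and
with variance bounded away from zero. By the Berry--Esseen theorem,
$\Pr\{\Xi\in I\}\lesssim(1+|I|)/\sqrt n$ for every interval $I$. Moreover, for
every $C$ there is $C_1$ such that $\Pr\{|\Xi-k|\le C_1\}\gtrsim n^{-1/2}$
whenever $|k-\mathbb E\Xi|\le C\sqrt n$.
\end{enumerate}

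We represent a channel $\mc N_{A'\to B}$ with Stinespring isometry $V$ by the
vector $v=\sum_i|i\ra_A\ox V|i\ra_{A'}$ in $ABE$. Thus $[v]_A=\1$ and
$J:=[v]_{AB}$ is the Choi operator. After shrinking $B$ and $E$, we have
$[v]_B>0$ and $[v]_E>0$. Up to an isometry on the reference, the purified outputs
of $\mc N$ are the vectors $\rho^{1/2}v$ with $\rho$ a state on $A$.

\subsection{Sandwiched R\'enyi information}
For $\alpha>1$ put $\theta=(\alpha-1)/\alpha$. The sandwiched R\'enyi
divergence~\cite{MDSFT,WWY} is
$D^*_\alpha(\omega\|\sigma)=\theta^{-1}\log\|\sigma^{-\theta/2}\omega\sigma^{-\theta/2}\|_\alpha$,
with the Schatten norm and the usual support convention. The R\'enyi information
of the channel is
\[
I^*_\alpha(\mc N)=\max_\rho\inf_\sigma
D^*_\alpha(\rho^{1/2}J\rho^{1/2}\|\rho\ox\sigma).
\]
The function $g(\theta):=\theta I^*_{1/(1-\theta)}(\mc N)$ is bounded and
convex~\cite[Lemma 18]{LY}, and we extend it continuously to $[0,1]$. Also,
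$g(\theta)/\theta\to C_E(\mc N)$ as $\theta\to0$~\cite{GW}.

For a vector $u$ in $ABE$ and $\theta\in(0,1)$, define
\begin{equation}\label{eq:Q}
Q_\theta(u):=\max_{\rho_A,\tau_E}\la u|\rho^{1-\theta}\ox\tau^\theta|u\ra ,
\end{equation}
where $\rho,\tau$ are states. The objective is jointly concave by Lieb's
theorem~\cite{Lieb}. As in the duality argument of~\cite{MDSFT}, H\"older's
inequality gives $\|[y]_{AB}\|_\alpha=\max_\tau\la y|\tau^\theta|y\ra$. Since
$\sigma\mapsto\sigma^{-\theta}$ is operator convex, Sion's minimax
theorem~\cite{Sion} yields
\begin{equation}\label{eq:g}
e^{g(\theta)}=\min_{\sigma>0,\ \tr\sigma=1}Q_\theta(\sigma^{-\theta/2}v).
\end{equation}
The minimum exists because $[v]_B>0$ makes the objective diverge at singular
$\sigma$.

The \emph{tilted vector} of a pair $(\rho,\tau)$ is the normalization $\phi$ of
$\rho^{(1-\theta)/2}\tau^{\theta/2}u$. We call $u$ \emph{irreducible} if every
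maximizer in Eq.~\eqref{eq:Q} has $\rho>0$ and $\tau>0$.

\begin{proposition}\label{prop:blocks}
Let $\theta\in(0,1)$, $[u]_A>0$ and $[u]_E>0$.
\begin{enumerate}[(i)]
\item Every maximizer satisfies $[\phi]_A=\rho$ and $[\phi]_E=\tau$. Every
positive definite pair satisfying these equations is a maximizer.
\item There are orthogonal decompositions $A=\bigoplus_xA_x$ and
$E=\bigoplus_xE_x$ such that $u=\sum_xu_x$, with $u_x$ irreducible in $A_xBE_x$.
For any $y_x\in A_xBE_x$ and $\theta'\in(0,1)$, we have
$Q_{\theta'}(\sum_xy_x)=\max_xQ_{\theta'}(y_x)$.
\item If $u$ is irreducible, then near $(u,\theta)$ the maximizer is unique,
positive definite and smooth in $(u,\theta)$. For $Y$ a sum of operators on $A$,
on $B$ and on $E$,
\begin{equation}\label{eq:env}
\log\frac{Q_{\theta+t}((\1+Y)u)}{Q_\theta(u)}
=2\operatorname{Re}\la\phi|Y|\phi\ra+t\la\phi|\log\tau-\log\rho|\phi\ra
+O(\|Y\|^2+t^2),
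\end{equation}
locally uniformly in $(u,\theta)$.
\end{enumerate}
\end{proposition}
\begin{pf}
(i) For fixed $\tau$ the objective is $\tr\rho^{1-\theta}G$, with
$G=[\tau^{\theta/2}u]_A$. Its only maximizer is $\rho\propto G^{1/\theta}$, which
gives $[\phi]_A=\rho$. The same argument applies to $\tau$. For a positive
definite pair the two equations express stationarity, and concavity gives the
converse.

(ii) Let $\Pi_\rho,\Pi_\tau$ be the support projections of a maximizer. From
$\ker\rho=\ker G$ we get $(\1-\Pi_\rho)\Pi_\tau u=0$, and likewise
$\Pi_\rho(\1-\Pi_\tau)u=0$. So a maximizer that is not positive definite splits
$u$ into two blocks, each with positive definite marginals on its parts of $A$
and $E$. We repeat this until all blocks are irreducible. Next, $\sum_xy_x$ is
invariant under opposite phases on $A_x$ and $E_x$. By concavity we may take
$\rho$ and $\tau$ block diagonal, with block weights $p_x$ and $q_x$. The formula
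follows from $\sum_xp_x^{1-\theta'}q_x^{\theta'}\le1$.

(iii) Consider a nonconstant line of unit-trace pairs $(\rho_s,\tau_s)$ through a
maximizer at $s=0$. As in Ando's proof of Lieb's theorem~\cite{Ando}, write
\[
\la u|\rho_s^{1-\theta}\ox\tau_s^\theta|u\ra=\frac{\sin\pi\theta}{\pi}
\int_0^\infty\big(\la u|\rho_s|u\ra-\la b_s|N_s^{-1}|b_s\ra\big)r^{-1-\theta}dr,
\]
where $b_s=\rho_su$ and $N_s=\rho_s+r\tau_s$ are affine in $s$. The second
derivative of $\la b|N^{-1}|b\ra$ is $2\la\xi|N^{-1}|\xi\ra$, with
$\xi=b'-N'N^{-1}b$. Suppose that the objective has second derivative zero at
$s=0$. Then $\xi=0$ there for every $r$, so $b_s=N_sN_0^{-1}b_0$ and the
integrand is affine in $s$. The objective is then constant along the line, up to
the boundary of the set of pairs of states. This contradicts irreducibility.

The Hessian is therefore negative definite. The implicit function theorem and
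concavity give uniqueness and smoothness. To get Eq.~\eqref{eq:env},
differentiate with the maximizer held fixed, and note that by (i) conjugating $Y$
with powers of $\rho$ and $\tau$ does not change $\la\phi|Y|\phi\ra$.
\end{pf}

\subsection{Tilted blocks of a channel}\label{sec:tilt}
Let $R$ be real, and suppose that $\theta\in(0,1)$ maximizes
$\theta R-g(\theta)$. Put $Q:=e^{g(\theta)}$ and fix a minimizer $\sigma$ in
Eq.~\eqref{eq:g}. Proposition~\ref{prop:blocks}, applied to $\sigma^{-\theta/2}v$,
gives blocks $v=\sum_xv_x$ with maximizers $(\rho_x,\tau_x)$ and tilted vectors
$\phi_x$. A block is \emph{tight} if $Q_\theta(\sigma^{-\theta/2}v_x)=Q$. Let
$\mc X$ be the set of tight blocks, and define
\[
X:=\log\bigoplus\nolimits_x\tau_x-\log\bigoplus\nolimits_x\rho_x-\log\sigma,
\qquad
\gamma_x:=\big(\la\phi_x|X|\phi_x\ra-R,\ [\phi_x]_B-\sigma\big).
\]
The vectors $\gamma_x$ lie in the Euclidean space $\mc V$ of pairs consisting of
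a real number and a Hermitian operator on $B$. For tight $x$,
\begin{equation}\label{eq:untilt}
v_x=Q^{1/2}e^{-\theta X/2}\rho_x^{-1/2}\phi_x,\qquad
\sigma^{-1/2}v_x=Q^{1/2}e^{(1-\theta)X/2}\tau_x^{-1/2}\phi_x .
\end{equation}
For a distribution $q$ on $\mc X$, let $\phi_q=\sum_x\sqrt{q_x}\phi_x$. Its
marginals on $A$ and $E$ are $\rho_q=\bigoplus_xq_x\rho_x$ and
$\tau_q=\bigoplus_xq_x\tau_x$. On $\mc H_q:=\bigoplus_{x\in\supp q}A_xBE_x$ we
have $X=\log\tau_q-\log\rho_q-\log\sigma$. Let $\mc P$ be the polytope of
distributions $p$ on $\mc X$ with $\sum_xp_x\gamma_x=0$.

A tight block is \emph{commuting} if $[\phi_x]_{AB}$ commutes with
$\rho_x\ox\sigma$. It is \emph{active} if $[\phi_x]_{BE}$ does not commute with
$\sigma^{-1}\ox\tau_x$.

We shall perturb these data as follows. Let $f$ be a Hermitian operator on $B$
that commutes with $\sigma$, and put $d_x:=\la\phi_x|X-f|\phi_x\ra$. For small
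$\zeta=(\zeta_0,Y)\in\mc V$ and small real $\eta$, set
\begin{equation}\label{eq:pert}
\begin{gathered}
\theta'=\theta+\zeta_0-\eta,\qquad
\sigma'=z^{-1}\big(\sigma^{-\theta'/2}(\1+Y)\sigma^{-\theta'/2}\big)^{-1/\theta'},\\
u'_x=\sigma'^{-\theta'/2}e^{\eta f/2}v_x,\qquad
\ell_x(\zeta,\eta)=\log Q_{\theta'}(u'_x)-\log Q-\zeta_0R,
\end{gathered}
\end{equation}
where $z$ makes $\tr\sigma'=1$.

\begin{lemma}\label{lem:pert}
\begin{enumerate}[(i)]
\item If $x$ is not tight, then $\ell_x\le-c$ near the origin. If $x$ is tight,
then $\ell_x=\la\gamma_x,\zeta\ra-\eta d_x+O(\|\zeta\|^2+\eta^2)$. If moreover
$X\phi_x=f\phi_x$, then $\ell_x=\la\gamma_x,\zeta\ra+O(\|\zeta\|^2)$, uniformly
for small $\eta$.
\item $\mc P$ is not empty.
\item If $R>C_E(\mc N)$, then the support of every $p\in\mc P$ contains an active
block, and $X$ has positive variance in the state $\phi_p$.
\end{enumerate}
\end{lemma}
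\begin{pf}
(i) The first claim follows from continuity. For the second, use
Eq.~\eqref{eq:env} together with $\theta'\log z=-\tr\sigma Y+O(\|Y\|^2)$ and
\[
Q_{\theta'}(u'_x)=z^{\theta'}
Q_{\theta'}\big((\1+Y)^{1/2}\sigma^{-\theta'/2}e^{\eta f/2}v_x\big).
\]
Now let $X\phi_x=f\phi_x$ and $\zeta=0$. Since $X$ and $f$ commute,
\[
\rho_x^{(1-\theta')/2}\tau_x^{\theta'/2}u'_x
=Q^{1/2}e^{\eta(f-X)/2}\phi_x=Q^{1/2}\phi_x .
\]
By Proposition~\ref{prop:blocks}(i), the maximizer, the maximum and the tilted
vector do not depend on $\eta$. Expanding in $\zeta$ around $(0,\eta)$ gives the
third claim.

(ii) By Eq.~\eqref{eq:g} and the choice of $\theta$,
\[
\max_x\ell_x(\zeta,0)\ge g(\theta+\zeta_0)-g(\theta)-\zeta_0R\ge0 .
\]
So no $\zeta$ has $\la\gamma_x,\zeta\ra<0$ for all tight $x$. Hence $0$ lies in
the convex hull of these $\gamma_x$.

(iii) If a tight $x$ is not active, (F3) gives $X\phi_x=a\phi_x$ for a Hermitian
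$a$ on $A_x$ commuting with $\rho_x$. Then $\1=[v_x]_A=Qe^{-\theta a}$ by
Eq.~\eqref{eq:untilt}, and so $\phi_x=\rho_x^{1/2}v_x$. If this held on all of
$\supp p$, then $\phi_p=\rho_p^{1/2}v$ would be an output of the channel. As
$[\phi_p]_B=\sigma$, we would get
$R=\la\phi_p|X|\phi_p\ra=I(A:B)_{\phi_p}\le C_E(\mc N)$, a contradiction.
Finally, by (F3) the tilted vector of an active block is not an eigenvector
of $X$.
\end{pf}

\section{Problems and Results}\label{sec:res}
\subsection{Entanglement-assisted classical communication}
A code of size $M$ consists of a state shared by the sender and the receiver, an
encoding channel for each message, which maps the sender's share to the channel
input, and a measurement on the channel output and the receiver's share. Let
$P^\star_s(\mc N,M)$ be the supremum over such codes of the probability of
decoding a uniformly distributed message correctly. The theorem of Li and
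Yao~\cite[Theorem 6]{LY} identifies the strong converse exponent as
\begin{equation}\label{eq:sc}
sc(R)=\max_{0\le\theta\le1}\{\theta R-g(\theta)\}.
\end{equation}
Its converse half holds at every blocklength, also with quantum
feedback~\cite{GW,CMW}:
\begin{equation}\label{eq:GW}
P^\star_s(\mc N^{\ox n},M)\le M^{-\theta}e^{ng(\theta)},\qquad0\le\theta\le1 .
\end{equation}
From now on $R>C_E(\mc N)$, so every maximizer in Eq.~\eqref{eq:sc} is positive.
The code sizes $M=M_n$ satisfy $\log M_n=nR+O(1)$, and constants may depend on
the bound in this $O(1)$.

\subsection{Main result}
\begin{definition}\label{def:Gamma}
Let $\theta\in(0,1)$ be a maximizer in Eq.~\eqref{eq:sc}, with the data of
Section~\ref{sec:tilt}. Let $\mc P_c$ consist of the elements of $\mc P$ that are
supported on commuting blocks. Fix $p$ of maximal support in $\mc P_c$ if this
set is not empty, and of maximal support in $\mc P$ otherwise.

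We call $p$ \emph{singular} if there is a Hermitian $f$ on $B$, commuting with
$\sigma$, such that $X\phi_p=f\phi_p$. In that case $f$ is unique, and a tight
block $x$ has \emph{grade}
\[
0\ \text{ if }X\phi_x=f\phi_x,\qquad
1\ \text{ if }X\phi_x\ne f\phi_x\text{ and }d_x=0,\qquad
2\ \text{ if }d_x\ne0 .
\]
If $p$ is not singular, all tight blocks have grade $2$. Let $j$ be the largest
grade of a tight block, and $j_c$ the largest grade of a commuting block. If
$\mc P_c=\emptyset$, set $\Gamma_n:=n^{(j-2)/4}$. Otherwise set
\[
\Gamma_n:=\begin{cases}
n^{1/2}&\text{if }j_c=2,\\
n^{1/4}&\text{if }j_c=1,\text{ or if }j_c=0\text{ and }j=2,\\
\log n&\text{if }j_c=0\text{ and }j=1,\\
1&\text{if }j=0 .
\end{cases}
\]
\end{definition}

\begin{theorem}\label{thm:main}
Let $\mc N$ be a finite-dimensional quantum channel, let $R>C_E(\mc N)$ and let
$\log M_n=nR+O(1)$. For any maximizer $\theta$ in Eq.~\eqref{eq:sc},
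\begin{equation}\label{eq:main}
P^\star_s(\mc N^{\ox n},M_n)\asymp
\begin{cases}
n^{-1/2}\,\Gamma_n^{\theta}\,e^{-n\,sc(R)}&\text{if }\theta<1,\\
e^{-n\,sc(R)}&\text{if }\theta=1 .
\end{cases}
\end{equation}
The same holds for codes assisted by non-signaling correlations.
\end{theorem}

The proof works for any choice of $\sigma$ and of the blocks, so $\Gamma_n$ does
not depend on these choices. Informally, $\Gamma_n$ is the best ratio between the
receiver's and the environment's uncertainty about $X^{(n)}$.

The statement is simpler when $\mc N$ is \emph{indecomposable}, meaning that no
projection $\Pi\ne0,\1$ satisfies
$\mc N(\cdot)=\mc N(\Pi\cdot\Pi)+\mc N(\Pi^\perp\cdot\Pi^\perp)$. Every channel
that is injective as a linear map has this property. There is then a single
block, with data $\rho,\tau,\phi$, and (F3) turns singularity into a commutation
relation.

\begin{corollary}\label{cor:ind}
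In Theorem~\ref{thm:main}, let $\mc N$ be indecomposable and
$\theta=(\alpha-1)/\alpha<1$. Consider the conditions
\begin{enumerate}[(a)]
\item $[\phi]_{AB}$ commutes with $\rho\ox\sigma$;
\item $[\phi]_{AE}$ commutes with $\rho^{-1}\ox\tau$.
\end{enumerate}
Then $P^\star_s(\mc N^{\ox n},M_n)\asymp n^{-\beta}e^{-n\,sc(R)}$, where
$\beta=\frac1{2\alpha}$ if only (a) holds, $\beta=1-\frac1{2\alpha}$ if only (b)
holds, and $\beta=\frac12$ if both or neither hold.
\end{corollary}

\begin{remark}
Here are three examples, with noise parameter in $(0,1)$ and at rates for which
$\theta<1$. By convexity we may choose $\sigma$ invariant under the symmetries of
the channel. By uniqueness, $\rho$, $\tau$ and $f$ (if it exists) are then
invariant too.

For the depolarizing channel, $\rho$ and $\sigma$ are maximally mixed, so (a)
holds. Condition (b) would make $f$ a scalar, against
Lemma~\ref{lem:pert}(iii). Hence $\beta=1/(2\alpha)$.

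For the erasure channel, $X$ acts on $\phi$ as a function of the erasure flag,
which both $B$ and $E$ hold. Both conditions are met and $\beta=1/2$.

For the amplitude damping channel,
$\phi=\sqrt{p_0}|000\ra+\sqrt{p_1}|110\ra+\sqrt{p_2}|101\ra$ with all $p_i>0$.
The three terms are eigenvectors of $X$, with eigenvalues $X_0,X_1,X_2$.
Condition (b) requires $X_0=X_2$, which reduces to $p_1=0$. Condition (a)
requires $X_0=X_1$. Then Eq.~\eqref{eq:untilt} and $[v]_A=\1$ force $X_2=X_0$ as
well. So neither holds and $\beta=1/2$.
\end{remark}

\subsection{Implication to quantum-feedback-assisted communication}
Feedback does not change $sc(R)$~\cite{CMW,LY}. By Theorem~\ref{thm:main}, it can
change the order of the success probability. The scheme below switches between
two modes, an idea taken from the timid/bold coding of Wagner, Shende and
Altu\u{g}~\cite{WSA}.

\begin{proposition}
There is a classical channel with the following property. For $R=r\log2$ with
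$2<r<8/3$, the optimal success probability with classical or quantum feedback is
$\asymp e^{-n\,sc(R)}$, whereas
$P^\star_s(\mc N^{\ox n},M_n)\lesssim n^{-1/4}e^{-n\,sc(R)}$.
\end{proposition}
\begin{pf}
The input is a mode, $1$ or $2$, and four bits. The output is a binary flag and
four bits. In mode $1$ the flag is $1$ with probability $2/3$, the first two bits
are copied, and the other two are replaced by uniform bits. In mode $2$, with
probability $1/3$ the flag is $1$ and all four bits are copied. Otherwise the
flag is $0$ and all four bits are uniform.

Let $\sigma$ give the flag the law $(1/3,2/3)$, with independent uniform bits.
The output distribution $W$ of every input satisfies $\sum_yW(y)^2/\sigma(y)=4$.
By Eq.~\eqref{eq:g}, $g(1/2)\le\log2$. Hence $C_E(\mc N)\le\log4<R$ and
$sc(R)\ge R/2-g(1/2)\ge R/2-\log2$.

Write the message as $2n+h$ bits, with $h=n(r-2)+O(1)$ even. With feedback both
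parties know the flags. The sender transmits the next undelivered bits in mode
$2$, until the number of delivered bits exceeds twice the number of uses by $h$.
She then finishes in mode $1$. The scheme succeeds if a walk with steps $+2$ and
$-2$, of probabilities $1/3$ and $2/3$, reaches $h$ within $n$ steps. Exchanging
these two probabilities multiplies the probability of each path stopped at $h$ by
$2^{h/2}$. The exchanged walk has drift $2/3>r-2$, so it reaches $h$ in time with
probability tending to one.

The scheme thus succeeds with probability
$(1-o(1))2^{-h/2}\asymp e^{-n(R/2-\log2)}$ or more. The feedback version of
Eq.~\eqref{eq:GW} now shows that $sc(R)=R/2-\log2$, that the scheme has the
optimal order, and that $\theta=1/2$ is a maximizer. Theorem~\ref{thm:main} and
$\Gamma_n\le\sqrt n$ give the last claim.
\end{pf}

\subsection{Implication to quantum information transmission}
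Let $P^\star_f(\mc N,k)$ be the optimal entanglement fidelity, in the square-root
convention of~\cite{LY}, for sending a $k$-dimensional system with entanglement
assistance. The identity $P^\star_f(\mc N,k)^2=P^\star_s(\mc N,k^2)$ of Leung and
Matthews~\cite[Appendix B]{LM} has the following consequence.

\begin{corollary}
If $R>C_E(\mc N)/2$ and $\log k_n=nR+O(1)$, then
$P^\star_f(\mc N^{\ox n},k_n)^2$ has the order given by Eq.~\eqref{eq:main} at
the rate $2R$.
\end{corollary}

\section{An Upper Bound via Perturbed Tensor Powers}\label{sec:up}
For a vector $y$ in $ABE$ and a real $M>0$, define
\begin{equation}\label{eq:K}
\mc K(y,M):=\inf\Big\{|y_0|_A^2+\frac{\tr S}{M}\ \Big|\
y=y_0+y_1,\ [y_1]_{AB}\le\1_A\ox S_B\Big\}.
\end{equation}
Requiring $S>0$ does not change the infimum. Since
$[y+y']_{AB}\le[y]_{AB}/\lambda+[y']_{AB}/(1-\lambda)$ for $0<\lambda<1$, the
function $\mc K(\cdot,M)^{1/2}$ satisfies the triangle inequality. By
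Lemma~\ref{lem:oneshot} in the Appendix, both success probabilities in
Theorem~\ref{thm:main} lie within universal factors of $\mc K(v^{\ox n},M)$. It
remains to estimate this quantity. On $n$ copies we keep the labels $A,B,E$.

For $\theta=1$ the upper bound follows from Eq.~\eqref{eq:GW}. In this section we
treat the other case.

\begin{theorem}\label{thm:up}
If $\theta<1$, then $\mc K(v^{\ox n},M)\lesssim n^{-1/2}Q^n(\Gamma_n/M)^\theta$.
\end{theorem}

Note that $Q^nM^{-\theta}\asymp e^{-n\,sc(R)}$. We have $v^{\ox n}=\sum_wv_w$,
where $w$ runs over words of $n$ blocks and $v_w=\bigotimes_iv_{w_i}$ lies in
$A_wB^nE_w$. We first split each $v_w$, and then sum over the words.

\subsection{Splitting a single word}
Let $\mu(w)$ be one plus the number of active letters in $w$. Let $\nu(w)$ be one
plus the number of tight letters in $w$ that are not commuting.

\begin{proposition}\label{prop:split}
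Use the notation of Eq.~\eqref{eq:pert}, and put
$Q'_w=\prod_iQ_{\theta'}(u'_{w_i})$. Uniformly over small $(\zeta,\eta)$, words
$w$ and real $k$, there are $y_0,y_1\in A_wB^nE_w$ with
$e^{\eta f^{(n)}/2}v_w=y_0+y_1$ and
\begin{equation}\label{eq:split}
|y_0|_A^2\lesssim\frac{Q'_w\,e^{-\theta'k}}{\sqrt{\mu(w)}},\qquad
\big|(\sigma'^{\ox n})^{-1/2}y_1\big|_E^2\lesssim
\frac{Q'_w\,e^{(1-\theta')k}}{\sqrt{\nu(w)}} .
\end{equation}
\end{proposition}

The two denominators come from the next two lemmas. The first constructs the
weight operators. The second is the single-copy estimate.

\begin{lemma}\label{lem:weights}
Let $\kappa$ be a state on $K$ and let $\mc Y=\{Y:\tr\kappa Y=0\}$, a complex
space of operators. Let $m\ge1$ and $r=\delta/\sqrt m$, where $\delta>0$ is small
enough in terms of $\dim K$. Let $dY$ be the uniform probability measure on the
ball $\|Y\|_2\le r$ in $\mc Y$. There are operators $W_Y$ on $K^{\ox m}$,
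continuous in $Y$, such that
\[
\int W_Y(\1+4Y)^{\ox m}dY=\1\qquad\text{and}\qquad\|W_Y(e^H)^{\ox m}\|\le C
\]
for all $Y$ in the ball and all Hermitian $H\in\mc Y$ with $\|H\|_2\le r/8$. The
constant $C$ depends only on $\dim K$.
\end{lemma}
\begin{pf}
Put $F(Y)=(\1+Y)^{\ox m}$ and $S=\int F(Y)^\dagger F(Y)dY$. Let $F_l$ be the part
of the polynomial $F$ that is homogeneous of degree $l$. The measure is invariant
under $Y\mapsto e^{it}Y$, so
\[
S=\sum_l\int F_l(Y)^\dagger F_l(Y)dY=\int F(Y/4)^\dagger F(4Y)dY,
\]
and $S\ge\1$. Thus $W_Y:=S^{-1}F(Y^\dagger/4)$ satisfies the first claim.

Let $N=\dim_{\mathbb C}\mc Y$ and let $Y_0\in\mc Y$ have $\|Y_0\|_2\le r/2$. Since
$F$ is holomorphic, $F(Y_0)$ is its average over the ball of radius $r/2$ around
$Y_0$. That ball has measure $4^{-N}$, so $F(Y_0)^\dagger F(Y_0)\le4^NS$ by
convexity. As $S\ge\1$ and $\mc Y$ is closed under adjoints, we obtain
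$\|S^{-1}F(Y_0)\|\le2^N$ for all such $Y_0$.

Finally, $(\1+Y^\dagger/4)e^H=z(\1+Y_0)$ with $z=1+O(r^2)$, $Y_0\in\mc Y$ and
$\|Y_0\|_2\le3r/8+O(r^2)\le r/2$. Since $|z|^m$ is bounded, the second claim
follows.
\end{pf}

\begin{lemma}\label{lem:overlap}
Let $\phi_0$ be a unit vector in $K\bar K$ with $[\phi_0]_K>0$, and let $L_0$ be a
Hermitian operator on $\bar K$ that does not commute with $[\phi_0]_{\bar K}$.
Consider triples of a unit vector $\phi$, a Hermitian $L$ on $\bar K$ and a state
$\kappa$ on $K$, and put
\[
\omega=[\phi]_K,\qquad y(t)=\omega^{-1/2-it}e^{itL}\phi,\qquad
O_{t,t'}=\tr_{\bar K}|y(t)\ra\la y(t')| .
\]
There are $t_0>0$ and a neighborhood $\mc U$ of $(\phi_0,L_0,[\phi_0]_K)$ such
that, for each $\delta\in(0,1]$, the following holds with some $c>0$. For all
$(\phi,L,\kappa)\in\mc U$, $m\ge1$ and real $t,t'$ with $|t-t'|\le t_0$, there are
Hermitian $H_1,H_2$ with $\tr\kappa H_i=0$, $\|H_i\|_2\le\delta/(8\sqrt m)$ and
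\begin{equation}\label{eq:overlap}
\|e^{-H_1}O_{t,t'}e^{-H_2}\|^m
\le\exp\big(-c\min\{m(t-t')^2,\sqrt m\,|t-t'|\}\big).
\end{equation}
\end{lemma}
\begin{pf}
We have $[y(t)]_K=\1$, so $O_{t,t'}$ is a contraction. We may assume that
$r:=t-t'\ne0$. With the Hermitian operators
$G_l=\tr_{\bar K}L^l|y(0)\ra\la y(0)|$,
\[
O_{t,t'}=\omega^{-it}\big(\1+irG_1-\tfrac12r^2G_2+O(|r|^3)\big)\omega^{it'},
\qquad G_2-G_1^2=[(L-G_1)y(0)]_K .
\]
If $G_2=G_1^2$ and $G_1$ commutes with $\omega$, then $L\phi=G_1\phi$. By (F3)
this is excluded at $(\phi_0,L_0)$. So one of the following cases occurs there.
In both, we take $\mc U$ and $t_0\le1$ small, independently of $\delta$.

\emph{Case 1: $G_2\ne G_1^2$.} The operator
$D=\1-O_{t,t'}O_{t,t'}^\dagger\ge0$ is unitarily equivalent to
$r^2(G_2-G_1^2)+O(|r|^3)$. Since $\kappa$ is uniformly positive definite,
$a:=\tr\kappa D\asymp\|D\|\asymp r^2$. Take $H_1=\frac\lambda2(\1-D/a)$ and
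$H_2=0$, where $\lambda=c'\min\{r^2,m^{-1/2}\}$. For small $c'$ these are
admissible and $\lambda\le a$. Then
\[
\|e^{-H_1}O_{t,t'}\|^2\le\max_{0\le x\le1}(1-x)e^{\lambda x/a-\lambda}
\le e^{-\lambda}.
\]

\emph{Case 2: $G_1$ does not commute with $\omega$.} The unitary
$U=\omega^{-it}e^{irG_1}\omega^{it'}$ satisfies
$O_{t,t'}U^\dagger=\1+O(r^2)$. Put $\Delta=U\kappa U^\dagger-\kappa$. As
$U=\1+O(|r|)$ uniformly in $t$, replacing $\kappa$ by $\omega$ gives
\[
a:=\|\Delta\|_2\ge|r|\,\|G_1\omega-\omega G_1\|_2-O(r^2)
-O(|r|\,\|\kappa-\omega\|_2)\gtrsim|r| .
\]
The bounded operator $H=(\Delta-\tr\kappa\Delta)/a$ satisfies $\tr\kappa H=0$ and
$\tr\kappa U^\dagger HU=a$. So $H_1=\lambda H$ and $H_2=\lambda(a-U^\dagger HU)$
are admissible for $\lambda=c'm^{-1/2}$ with $c'$ small. Conjugation by
$e^{\lambda H}$ changes $O_{t,t'}U^\dagger$ by $O(\lambda r^2)$. Hence
\[
\|e^{-H_1}O_{t,t'}e^{-H_2}\|
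=e^{-\lambda a}\|e^{-\lambda H}O_{t,t'}U^\dagger e^{\lambda H}\|
\le e^{-\lambda a}\big(1+O(\lambda r^2)\big)\le e^{-\lambda a/2}.
\]
In either case, taking the $m$-th power gives Eq.~\eqref{eq:overlap}.
\end{pf}

\begin{pf}[Proof of Proposition~\ref{prop:split}]
Let $x$ be the most frequent active letter in $w$. It occurs $m\gtrsim\mu(w)$
times. Apply Lemma~\ref{lem:weights} to these $m$ copies of $A_x$, with $\kappa$
the maximizer on $A_x$ for $Q_{\theta'}(u'_x)$, to get operators $W_Y$. In the
same way, apply it to the copies of $E_{x'}$, where $x'$ is the most frequent
tight letter that is not commuting, to get $W'_{Y'}$. If either kind of letter is
absent, omit that step; the corresponding denominator in Eq.~\eqref{eq:split} is
then $1$. We obtain
\[
e^{\eta f^{(n)}/2}v_w=\iint W_YW'_{Y'}\,\tilde v\,dY\,dY',
\]
where $\tilde v$ is the product vector $e^{\eta f^{(n)}/2}v_w$ with $\1+4Y$
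applied at each letter $x$ and $\1+4Y'$ at each letter $x'$.

Fix $Y$ and $Y'$. For each factor of $(\sigma'^{\ox n})^{-\theta'/2}\tilde v$,
take the maximum, the maximizer and the tilted vector at the parameter $\theta'$.
Denote their products by $\tilde Q$, $(\tilde\rho,\tilde\tau)$ and $\tilde\phi$.
We choose $\delta$ and the range of $(\zeta,\eta)$ so small that all factors stay
in the neighborhoods of Proposition~\ref{prop:blocks}(iii) and
Lemma~\ref{lem:overlap}. The operators $Y$ and $Y'$ have mean zero in the
respective maximizers, so the linear term in Eq.~\eqref{eq:env} vanishes. The
quadratic terms add up to $O(\delta^2)$. Therefore $\tilde Q\lesssim Q'_w$.

Let $\tilde X=\log\tilde\tau-\log\tilde\rho-\log\sigma'^{\ox n}$, and let $\chi$
be a smooth function equal to $0$ on $(-\infty,0]$ and to $1$ on $[1,\infty)$.
Put $\tilde v_0=\chi(\tilde X-k)\tilde v$ and $\tilde v_1=\tilde v-\tilde v_0$.
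As in Eq.~\eqref{eq:untilt},
\begin{align*}
\tilde v_0&=\tilde Q^{1/2}e^{-\theta'k/2}\,
\psi_0(\tilde X-k)\tilde\rho^{-1/2}\tilde\phi,\\
(\sigma'^{\ox n})^{-1/2}\tilde v_1&=\tilde Q^{1/2}e^{(1-\theta')k/2}\,
\psi_1(\tilde X-k)\tilde\tau^{-1/2}\tilde\phi .
\end{align*}
Here $\psi_0(s)=\chi(s)e^{-\theta's/2}$ and
$\psi_1(s)=(1-\chi(s))e^{(1-\theta')s/2}$ are Schwartz functions, uniformly for
$\theta'$ near $\theta$.

The vector $\xi(t)=e^{it\tilde X}\tilde\rho^{-1/2}\tilde\phi$ is a product of
vectors of the form $y(t)$ in Lemma~\ref{lem:overlap}. That lemma applies to the
letter $x$, with $K=A_x$ and $L_0=\log\tau_x-\log\sigma$, because $x$ is active.
The other letters contribute contractions. For $|t-t'|\le t_0$,
Lemma~\ref{lem:weights} therefore gives
\[
\big\|W_Y\tr_{BE}\big(|\xi(t)\ra\la\xi(t')|\big)W_Y^\dagger\big\|
\le\|W_YO_{t,t'}^{\ox m}W_Y^\dagger\|
\lesssim\|e^{-H_1}O_{t,t'}e^{-H_2}\|^m .
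\]
The right side of Eq.~\eqref{eq:overlap} has integral $O(m^{-1/2})$ over $t-t'$.
Expanding the marginal on $A$ as a double integral, we get for every interval $I$
of length $t_0$
\[
\Big|W_Y\int_I\hat\psi_0(t)e^{-itk}\xi(t)\,dt\Big|_A^2
\lesssim m^{-1/2}\sup_I|\hat\psi_0|^2 .
\]
Take square roots and sum over a partition of the line into such intervals. Since
$\|W'_{Y'}\|\lesssim1$, the vector $W_YW'_{Y'}\tilde v_0$ obeys the first bound
in Eq.~\eqref{eq:split}. The same argument with $K=E_{x'}$,
$L_0=\log\rho_{x'}+\log\sigma$ and $-t$ in place of $t$ shows that
$W_YW'_{Y'}\tilde v_1$ obeys the second. If a step was omitted, the
corresponding bound follows from (F2). We conclude by setting
$y_i=\iint W_YW'_{Y'}\tilde v_i\,dY\,dY'$.
\end{pf}

\subsection{Summing over the words}
Let $n_0(w)$ count the letters of $w$ that are not tight. Let $\gamma(w)$ be the
sum of $\gamma_{w_i}$ over the tight letters, and put
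\[
D(w):=n_0(w)+\|\gamma(w)\|/\sqrt n .
\]
By Lemma~\ref{lem:hoffman}, the vector of frequencies of the tight letters is
within $O(D(w)/\sqrt n)$ of $\mc P$. By Lemma~\ref{lem:pert}(iii) and
compactness, the total weight of the active blocks is bounded below on $\mc P$.
So $\mu\ge\max\{1,cn-C\sqrt nD\}$. The same reasoning applies to $\nu$ when
$\mc P_c$ is empty. Hence
\begin{equation}\label{eq:counts}
\mu(w)\gtrsim\frac{n}{(1+D(w))^2},\qquad\text{and}\qquad
\nu(w)\gtrsim\frac{n}{(1+D(w))^2}\quad\text{if }\mc P_c=\emptyset .
\end{equation}

We assign a width $s(w)$ to the words in one of two ways. The \emph{trivial
width} is $s(w)=\sqrt n$. If $p$ is singular, with operator $f$, we may instead
use the \emph{refined width}
\[
s(w)=\min\big\{\sqrt n,\ 1+\sqrt{b(w)}+|d(w)|\big\}.
\]
Here $b(w)$ counts the tight letters of nonzero grade, and $d(w)$ is the sum of
$d_{w_i}$ over the tight letters. For $s=2^{-i}\sqrt n\ge1$, $i=0,1,\dots$, let
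$\mc W_s$ be the class of words with $s/2<s(w)\le s$. Omitting empty classes,
define
\[
a_s:=\max_{w\in\mc W_s}\nu(w)^{-1/2}(1+D(w))^{-2},\qquad
\Sigma:=\sum_ss\,a_s .
\]

\begin{proposition}\label{prop:sum}
For either width, $\mc K(v^{\ox n},M)\lesssim n^{-1/2}Q^n(\Sigma/M)^\theta$.
\end{proposition}
\begin{pf}
Put $k=\log(M/\Sigma)$, $\Lambda=n^{-1/2}Q^ne^{-\theta k}$ and
$M(s)=e^ks\,a_s$. Then $k=nR+O(\log n)$ and $\sum_sM(s)=M$. Write
$v_{\mc W}=\sum_{w\in\mc W}v_w$. It suffices to prove
\begin{equation}\label{eq:class}
\mc K(v_{\mc W_s},M(s))\lesssim\Lambda
\end{equation}
with splittings inside $\bigoplus_{w\in\mc W_s}A_wB^nE_w$. Indeed, different
words are orthogonal on both $A$ and $E$. When we add the splittings, the norms
$|\cdot|_A$ combine by a maximum, and the sum of the operators $S$ has trace
$O(\Lambda M)$.

Fix an orthonormal basis of $\mc V$. For each word, one of the vectors $\zeta$
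given by $\pm n^{-1/2}$ times a basis vector satisfies
$\la\gamma(w),\zeta\ra\le-c\|\gamma(w)\|/\sqrt n$. By the triangle inequality, it
is enough to prove Eq.~\eqref{eq:class} for a subclass $\mc W\subseteq\mc W_s$
with a common $\zeta$.

Let $\eta=0$ if $s=\sqrt n$. Otherwise let $\eta=\pm\eta_0/s$, with a small
constant $\eta_0>0$. In both cases $\eta\,d(w)$ and $\eta^2b(w)$ are bounded on
$\mc W$. So Lemma~\ref{lem:pert}(i) gives
\[
Q'_w\lesssim Q^ne^{n\zeta_0R-cD(w)}\lesssim Q^ne^{\zeta_0k-cD(w)} .
\]
The geometric mean of the two bounds in Eq.~\eqref{eq:split}, with weights
$1-\theta'$ and $\theta'$, does not depend on the free parameter there. By
Eq.~\eqref{eq:counts} it is
\[
Q'_w\,\mu^{-(1-\theta')/2}\nu^{-\theta'/2}
\lesssim Q^ne^{\zeta_0k}n^{-(1-\theta')/2}a_s^{\theta'}
=\Lambda e^{\eta k}\big(M(s)\sqrt n/s\big)^{\theta'} .
\]
For each word, choose the free parameter so that the first bound equals
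$\Lambda e^{\eta k}$. Summing over $\mc W$ gives
$e^{\eta f^{(n)}/2}v_{\mc W}=y_0+y_1$, with
\begin{equation}\label{eq:tiltsplit}
|y_0|_A^2\lesssim\Lambda e^{\eta k},\qquad
[y_1]_{AB}\le C\Lambda e^{\eta k}M(s)\frac{\sqrt n}{s}\,\1\ox\sigma'^{\ox n}.
\end{equation}
For $s=\sqrt n$ this is the required bound.

For $s<\sqrt n$ and $l\in\mathbb Z$, let $P_l$ be the spectral projection of
$f^{(n)}-k$ for the interval $[ls,(l+1)s)$. By Lemma~\ref{lem:pert}(iii), $f$ is
not a scalar, so $\tr P_l\sigma'^{\ox n}\lesssim s/\sqrt n$ by (F5). Take
$\eta>0$ for $l\ge0$ and $\eta<0$ for $l<0$. Then
$T_l=P_le^{-\eta f^{(n)}/2}$ satisfies
$\|T_l\|^2\lesssim e^{-\eta k-\eta_0|l|}$. Applying $T_l$ to the splitting in
Eq.~\eqref{eq:tiltsplit} yields
\[
\mc K(P_lv_{\mc W},M(s))\lesssim\Lambda e^{-\eta_0|l|}.
\]
Summing the square roots over $l$ proves Eq.~\eqref{eq:class}.
\end{pf}

\begin{pf}[Proof of Theorem~\ref{thm:up}]
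We show that $\Sigma\lesssim\Gamma_n$ for a suitable width. When $p$ is singular,
blocks of nonzero grade lie outside $\supp p$. They therefore have weight zero
throughout the polytope from which $p$ was chosen.

Suppose that $\mc P_c=\emptyset$. Eq.~\eqref{eq:counts} gives
$a_s\lesssim n^{-1/2}\max_{\mc W_s}(1+D)^{-1}$. If $j=2$, the trivial width gives
$\Sigma\lesssim1$. Otherwise we use the refined width. If $j=0$, then $s(w)=1$
and $\Sigma\lesssim n^{-1/2}$. If $j=1$, then $d(w)=0$, and
$b(w)\lesssim\sqrt nD(w)$ by Lemma~\ref{lem:hoffman}. Hence
$s\,a_s\lesssim n^{-1/2}\min\{s,\sqrt n/s\}$, and the dyadic sum is
$O(n^{-1/4})$.

Suppose that $\mc P_c\ne\emptyset$. If $j_c=2$, the trivial width gives
$\Sigma\le\sqrt n$. Otherwise we use the refined width. Commuting blocks now have
$d_x=0$, so $|d(w)|\lesssim\nu(w)$. Lemma~\ref{lem:hoffman}, applied to $\mc P_c$
and the frequencies of the commuting letters, gives
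$b(w)\lesssim\sqrt nD(w)+\nu(w)$. Every $w\in\mc W_s$ thus has $\nu(w)\gtrsim s$
or $D(w)\gtrsim s^2/\sqrt n$. It follows that
\[
s\,a_s\lesssim\sqrt s+\min\{s,\sqrt n/s\},\qquad\Sigma\lesssim n^{1/4}.
\]
If $j_c=0$ and $j=1$, then $d(w)=0$ and $b(w)<\nu(w)$. So $s\,a_s\lesssim1$ and
$\Sigma\lesssim\log n$. If $j=0$, then $s(w)=1$ and $\Sigma\lesssim1$.
\end{pf}

\section{Achieving the Exact Order}\label{sec:low}
The following bound completes the proof of Theorem~\ref{thm:main}.

\begin{theorem}\label{thm:low}
If $\theta<1$, then $\mc K(v^{\ox n},M)\gtrsim n^{-1/2}Q^n(\Gamma_n/M)^\theta$.
If $\theta=1$, then $\mc K(v^{\ox n},M)\gtrsim e^{-n\,sc(R)}$.
\end{theorem}

We test an arbitrary splitting in Eq.~\eqref{eq:K} against a suitable vector. The
three lemmas below use the data of Section~\ref{sec:tilt}. We write
$\sigma_n=\sigma^{\ox n}$, and $\Phi=\phi_q^{\ox n}$ for a distribution $q$ on
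$\mc X$.

\begin{lemma}\label{lem:dual}
Let $P_B$ and $P_E$ be projections on $B^n$ and $E^n$ that commute with $X^{(n)}$
and $\sigma_n$. Let $\xi\in\mc H_q^{\ox n}$ satisfy $P_BP_E\xi=\xi$. If
$v^{\ox n}=y_0+y_1$ and $[y_1]_{AB}\le\1\ox S$ with $S>0$, then
\[
Q^{n/2}|\la\xi|\Phi\ra|\le\|e^{\theta X^{(n)}/2}\xi\|\,|y_0|_A
+|\xi'|_B\big(\tr P_BS\cdot\tr P_E\tau_q^{\ox n}\big)^{1/2},
\]
where $\xi'=\sigma_n^{-1/2}e^{-(1-\theta)X^{(n)}/2}\xi$.
\end{lemma}
\begin{pf}
Let $\Omega=(\rho_q^{(1-\theta)/2}\sigma^{-\theta/2}\tau_q^{\theta/2})^{\ox n}$.
Then $Q^{n/2}\Phi=\Omega v^{\ox n}$, and
\[
\Omega\xi=(\rho_q^{\ox n})^{1/2}e^{\theta X^{(n)}/2}\xi
=(\tau_q^{\ox n})^{1/2}\xi' .
\]
The first expression bounds $|\la\Omega\xi|y_0\ra|$ by the first term of the
claim. The second gives
\[
\la\Omega\xi|y_1\ra
=\big\la S^{1/2}P_B\xi'\,\big|\,P_E(\tau_q^{\ox n})^{1/2}S^{-1/2}y_1\big\ra .
\]
Now use the Cauchy--Schwarz inequality and $|S^{-1/2}y_1|_E\le1$.
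\end{pf}

Take $p$ from Definition~\ref{def:Gamma}, and put
$k=\log(M/\Gamma_n)=nR+O(\log n)$. We use two kinds of distributions. The
\emph{plain} one is $q=p$, and for it we set $m=0$. A \emph{doped} one is defined
when $p$ is singular and $x_*$ is a tight block of nonzero grade. It is
\[
q=(1-\epsilon)p+\epsilon\,\delta_{x_*},\qquad\epsilon=m/n,\qquad
m_0\le m\le2\sqrt n,
\]
where $m_0$ is a large constant. Put
\[
s_B=\begin{cases}\sqrt{1+m}&p\text{ singular},\\ \sqrt n&\text{otherwise},\end{cases}
\qquad
s_E=\begin{cases}\sqrt n&\mc P_c=\emptyset,\\
\sqrt m&\mc P_c\ne\emptyset,\ q\text{ doped},\ x_*\text{ not commuting},\\
1&\text{otherwise}.\end{cases}
\]
For a commuting block, (F3) gives a Hermitian $h_x$ on $E_x$, commuting with
$\tau_x$, such that $X\phi_x=h_x\phi_x$. For the other blocks let $h_x$ be the
scalar $\la\phi_x|X|\phi_x\ra$. Put $h=\bigoplus_xh_x$.

Let $P_E=\1$ if $\mc P_c=\emptyset$. Otherwise let $P_E$ be the spectral
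projection for $|h^{(n)}-k|\le C_2s_E$. Let $P_B=\1$ if $q$ is plain. Otherwise
let $P_B$ be the spectral projection for
\begin{equation}\label{eq:window}
k-f^{(n)}\in\big[m\,d_{x_*}+\tfrac12\sqrt m,\ m\,d_{x_*}+3\sqrt m\big].
\end{equation}

\begin{lemma}\label{lem:prob}
The constants $C_1,C_2,m_0$ can be chosen so that, uniformly in $m$,
\[
\tr P_E\tau_q^{\ox n}\lesssim\frac{s_E}{\sqrt n},\qquad
\la\Phi|P_BP_E\,\1\{|X^{(n)}-k|\le C_1\}|\Phi\ra\gtrsim\frac1{\sqrt n}.
\]
\end{lemma}
\begin{pf}
The block label, $X$, $h$ and $f$ (when defined) commute. We treat them as random
variables, i.i.d.\ over the copies in $\Phi$. We have $X=h$ on commuting blocks,
and $X=f$ on $\supp p$ if $p$ is singular. Under $\phi_p$, the variable $X$ has
mean $R$ and positive variance. So (F5) gives the first claim, and also the
second when $q$ is plain.

Let $q$ be doped. The terms of $X^{(n)}-f^{(n)}$ have mean $\epsilon d_{x_*}$,
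variance $\asymp\epsilon$ and third absolute moment $O(\epsilon)$. By the
Berry--Esseen theorem, whose error here is $O(m^{-1/2})$, the event
\[
X^{(n)}-f^{(n)}-m\,d_{x_*}\in[\sqrt m,2\sqrt m]
\]
has probability bounded below when $m_0$ is large. By Chebyshev's inequality this
stays true if we also require that $x_*$ occurs at most $2m$ times and, when
$\mc P_c\ne\emptyset$, that $|X^{(n)}-h^{(n)}|\le C_2s_E/2$ with $C_2$ large. For
the last condition, note that $X^{(n)}-h^{(n)}$ has mean zero and variance
$O(s_E^2)$.

The resulting event depends only on the positions of $x_*$ and on the outcomes at
those positions. Condition on these. The other $n-O(\sqrt n)$ terms of $X^{(n)}$
are i.i.d.\ with the law given by $\phi_p$, and the conditional mean of $X^{(n)}$
is $k+O(\sqrt n)$. By (F5), $|X^{(n)}-k|\le C_1$ has conditional probability
$\gtrsim n^{-1/2}$, where $C_1$ does not depend on $m_0$ or $C_2$. If
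$m_0\ge4C_1^2$ and $C_2\ge2C_1$, these events together imply the conditions that
define $P_B$ and $P_E$.
\end{pf}

\begin{lemma}\label{lem:coll}
Let $\psi$ be a fixed Schwartz function with $\hat\psi$ supported in a
sufficiently small neighborhood of $0$. Uniformly in $m$,
\[
\big\|\sigma_n^{-1/4}[\psi(X^{(n)}-k)\Phi]_B\,\sigma_n^{-1/4}\big\|_2^2
\lesssim\frac1{s_B\sqrt n}.
\]
\end{lemma}
\begin{pf}
Define
$Z_q(t_1,t_2)=\sigma^{-1/4}\tr_{AE}\big(e^{it_1X}|\phi_q\ra\la\phi_q|e^{-it_2X}\big)\sigma^{-1/4}$.
By Fourier expansion, the left side is at most a constant times
\begin{equation}\label{eq:four}
\int_{(\supp\hat\psi)^4}\big|\la Z_q(t_1,t_2),Z_q(t_3,t_4)\ra\big|^n\,d^4t,
\end{equation}
with the Hilbert--Schmidt inner product. Put $r=t_1-t_2$ and $r'=t_3-t_4$.

Suppose that $p$ is not singular, so $q=p$. The operator $L=X+\log\sigma$ acts on
$AE$, and by (F3) it does not commute with $\omega=[\phi_p]_{AE}$. Since
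$[\phi_p]_B=\sigma$, the Schmidt decomposition gives
\[
\|Z_p(t_1,t_2)\|_2^2=\tr\omega^{1/2}e^{irL}\omega^{1/2}e^{-irL}
=1-\tfrac12\|\omega^{1/2}e^{irL}-e^{irL}\omega^{1/2}\|_2^2\le e^{-cr^2}.
\]
The integrand is at most $e^{-cn(r^2+r'^2)}$, and the integral is $O(1/n)$.

Suppose that $p$ is singular. Then $Z_p(t_1,t_2)=\sigma^{1/2}e^{irf}$ has norm
one, and $Z_q=(1-\epsilon)Z_p+\epsilon Z_{\delta_{x_*}}$, with $\epsilon=0$ in
the plain case. In the doped case,
\[
\operatorname{Re}\la Z_p(t_1,t_2),Z_{\delta_{x_*}}(t_1,t_2)\ra
=\la\phi_{x_*}|\cos(r(X-f))|\phi_{x_*}\ra\le1-cr^2 .
\]
Hence $\|Z_q(t_1,t_2)\|_2\le\exp(-c\epsilon r^2+C\epsilon^2)$ in both cases.

As $f$ is not a scalar, $|\tr\sigma e^{i(r-r')f}|\le1-c(r-r')^2$. So the complex
lines through $Z_p(t_1,t_2)$ and $Z_p(t_3,t_4)$ make an angle of at least
$c|r-r'|$. Passing from $p$ to $q$ changes this angle by $O(\epsilon)$, and its
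cosine is then at most $\exp(-c(r-r')^2+C\epsilon^2)$. Since $n\epsilon^2\le4$,
the integrand in Eq.~\eqref{eq:four} is $\lesssim e^{-cmr^2-cn(r-r')^2}$. The
integral is $\lesssim(1+m)^{-1/2}n^{-1/2}$.
\end{pf}

\begin{pf}[Proof of Theorem~\ref{thm:low}]
Fix a splitting $(y_0,y_1,S)$ of $v^{\ox n}$ as in Eq.~\eqref{eq:K}, with $S>0$.
Suppose first that $\theta<1$.

\emph{The test vector.} Choose $\psi\ge0$ as in Lemma~\ref{lem:coll}, with
$\psi\ge1$ on $[-C_1,C_1]$. Choose a smooth, compactly supported $\chi$ with
$0\le\chi\le1$ and $\chi=1$ on that interval. Put
\[
\xi_1=P_BP_E\,\psi(X^{(n)}-k)\Phi,\qquad\xi_2=P_BP_E\,\chi(X^{(n)}-k)\Phi .
\]
By (F5) and Lemma~\ref{lem:prob}, $\|\xi_i\|^2\lesssim n^{-1/2}$ and
$\la\xi_1|\xi_2\ra\gtrsim n^{-1/2}$. The projection $P_E$ can only decrease a
marginal on $B$, and $P_B$ commutes with $\sigma_n$. So the bound of
Lemma~\ref{lem:coll} also holds for $[\xi_1]_B$. Lemma~\ref{lem:smooth} with
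$\lambda=C_3/s_B$ gives an operator $T$ on $B^n$ such that
\[
|\sigma_n^{-1/2}T\xi_1|_B^2\le C_3/s_B,\qquad
\|\xi_1-T\xi_1\|^2\le Cn^{-1/2}/C_3 .
\]
Let $\xi=P_BP_E\,\chi(X^{(n)}-k)T\xi_1$, which lies in $\mc H_q^{\ox n}$. For
$C_3$ large, $|\la\xi|\Phi\ra|=|\la T\xi_1|\xi_2\ra|\gtrsim n^{-1/2}$. The compact
support of $\chi$ gives
$\|e^{\theta X^{(n)}/2}\xi\|^2\lesssim e^{\theta k}n^{-1/2}$. Fact (F2), applied
to $e^{-(1-\theta)x/2}\chi(x)$, gives $|\xi'|_B^2\lesssim e^{-(1-\theta)k}/s_B$.
Lemma~\ref{lem:dual} now yields
\begin{equation}\label{eq:low}
n^{-1/2}Q^ne^{-\theta k}\lesssim
|y_0|_A^2+\frac{\Gamma_ns_E}{s_B}\,\frac{\tr P_BS}{M}.
\end{equation}

\emph{The choice of $q$.} It suffices to find $N$ choices of $q$ whose
projections $P_B$ are mutually orthogonal and for which
$Ns_B/s_E\gtrsim\Gamma_n$. One of them has $\tr P_BS\le\tr S/N$, and
Eq.~\eqref{eq:low} then proves the claim.

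If $p$ is not singular, or if $j=0$, the plain distribution works with $N=1$. In
the remaining cases, let $x_*$ be a commuting block of grade $j_c$ if
$\mc P_c\ne\emptyset$ and $j_c\ge1$, and a block of grade $j$ otherwise.
\begin{enumerate}[(i)]
\item Let $x_*$ have grade $2$. Take $N\asymp n^{1/4}$ values of $m$ in
$[\sqrt n,2\sqrt n]$, spaced by a large multiple of $n^{1/4}$. The intervals in
Eq.~\eqref{eq:window} are disjoint because $d_{x_*}\ne0$. We get
$Ns_B/s_E\asymp\sqrt n/s_E$. This is of order $1$ if $\mc P_c=\emptyset$.
Otherwise it is of order $n^{1/2}$ if $j_c=2$, and $n^{1/4}$ if $j_c=0$.
\item Let $x_*$ have grade $1$, with $\mc P_c=\emptyset$ or $j_c=1$. Take only
$m=\sqrt n$. Then $s_B/s_E$ is of order $n^{-1/4}$ if $\mc P_c=\emptyset$, and
$n^{1/4}$ otherwise.
\item Let $\mc P_c\ne\emptyset$, $j_c=0$ and $j=1$. Take all
$m=64^im_0\le\sqrt n$, $i\ge0$. The intervals $[\sqrt m/2,3\sqrt m]$ are
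disjoint, $N\asymp\log n$, and $s_B\ge s_E$.
\end{enumerate}
Each value agrees with Definition~\ref{def:Gamma}.

\emph{The case $\theta=1$.} Take $\theta_i\nearrow1$, and let $R_i$ be a
subgradient of $g$ at $\theta_i$. Then $\theta_i$ maximizes
$\theta R_i-g(\theta)$. Since $1$ is a maximizer for $R$, we have $R_i\le R$.
Lemma~\ref{lem:pert}(ii) provides a vector $\phi_i=\phi_{p_i}$ whose marginal on
$B$ is the chosen minimizer in Eq.~\eqref{eq:g}, and in which the corresponding
observable $X_i$ has mean $R_i$. On this vector $X_i$ acts as
$\log[\phi_i]_E-\log[\phi_i]_A-\log[\phi_i]_B$. Its second moment is therefore
bounded in terms of the dimensions alone. Along a subsequence, its law converges
weakly to a law $\pi$ with finite variance and mean $a\le R$.

Let $\chi$ now be smooth and supported in $[-1,1]$, with $0\le\chi\le1$ and
$\chi(0)=1$. Put $\chi_n(x)=\chi(2+(x-na)/\sqrt n)$ if $\pi$ has positive
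variance, and $\chi_n(x)=\chi(x-na)$ otherwise. Then $\chi_n$ vanishes above
$nR+1$, and $\|\hat\chi_n\|_{L^1}=\|\hat\chi\|_{L^1}$. Also
$\int\chi_n\,d\pi^{*n}\gtrsim1$, by the central limit theorem in the first case
and trivially in the second.

Apply Lemma~\ref{lem:dual} at $\theta_i$, with $P_B=P_E=\1$ and
$\xi=\chi_n(X_i^{(n)})\phi_i^{\ox n}$. Let $i\to\infty$ with $n$ fixed. The
overlap $\la\xi|\phi_i^{\ox n}\ra$ tends to $\int\chi_n\,d\pi^{*n}$. The functions
$e^{-(1-\theta_i)x/2}\chi_n(x)$ tend to $\chi_n$ in the Schwartz topology, so (F2)
gives $\limsup_i|\xi'|_B\le\|\hat\chi\|_{L^1}$. We obtain
\[
e^{ng(1)}\lesssim e^{nR}|y_0|_A^2+\tr S .
\]
Since $sc(R)=R-g(1)$ and $M\asymp e^{nR}$, this is the claim.
\end{pf}

\section{Conclusion and discussion}\label{sec:end}
For every finite-dimensional channel and every fixed rate above capacity,
Theorem~\ref{thm:main} replaces the factor $e^{o(n)}$ in the theorem of Li and
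Yao by an explicit single-letter expression, up to constants. In particular, the
bound of Gupta and Wilde has the correct order precisely when the optimal R\'enyi
order is infinite.

We have not determined the constants, and our estimates are not uniform in the
rate. The values $n^{\pm1/4}$ and $\log n$ of $\Gamma_n$ can arise only for
decomposable channels, and we have not constructed an example for each of them.
The order of the success probability with feedback is determined here only for
one channel. For general channels it remains open.

\appendix[Auxiliary Lemmas]
The first lemma is only a tool for passing from codes to $\mc K$, and its
constants are not optimized. The code in its proof combines position-based
coding~\cite{AJW} with sequential decoding, as~\cite{OB} does for measurement
channels. The padding of the test is also adapted from~\cite{OB}.

\begin{lemma}\label{lem:oneshot}
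Let $P^{\rm ns}_s$ be the optimal success probability with non-signaling
assistance. For every channel and every integer $M\ge1$,
\[
\tfrac18\mc K(v,M)\le P^\star_s(\mc N,M)\le P^{\rm ns}_s(\mc N,M)\le2\mc K(v,M).
\]
\end{lemma}
\begin{pf}
It is known~\cite{MW,WXD} (see also~\cite[Section 2]{OB}) that
$P^\star_s\le P^{\rm ns}_s\le P$, where
\begin{align*}
P&=\max\{\tr\Lambda J\mid0\le\Lambda\le\rho\ox\1,\ \tr\rho=1,\
\tr_A\Lambda\le\1/M\}\\
&=\inf\{\|\tr_BZ\|+\tr S/M\mid J\le Z+\1\ox S,\ Z\ge0,\ S>0\}.
\end{align*}
The second line is the dual semidefinite program, which is strictly feasible. A
splitting $v=y_0+y_1$ gives $J\le2[y_0]_{AB}+2[y_1]_{AB}$, so $P\le2\mc K$.
Applying (F4) to a feasible pair $(Z,S)$ gives $\mc K\le P$.

Let $(\Lambda,\rho)$ be optimal, and put
$\Lambda'=\frac12\big(\Lambda+\rho\ox(\1/M-\tr_A\Lambda)\big)$. On the support of
$\rho$, the operator $T=\rho^{-1/2}\Lambda'\rho^{-1/2}$ satisfies
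\[
0\le T\le\1,\qquad\tr_A\rho T=\frac{\1}{2M},\qquad
\tr T\rho^{1/2}J\rho^{1/2}\ge\frac P2 .
\]
The parties share $M$ copies of $\sum_l\rho^{1/2}|l\ra_A\ox|l\ra_{A'}$. For the
message $i$, the sender transmits $A'_i$. For $l=1,2,\dots$ the receiver applies
to $A_lB$ the instrument with Kraus operators $\1-T$ (continue) and
$(2T-T^2)^{1/2}$ (output $l$).

Let $\Psi$ be the global pure state after the channel. The message $i$ is decoded
with probability at least $\|T_i^{1/2}(\1-T_{i-1})\cdots(\1-T_1)\Psi\|^2$.
Projecting the pairs $l<i$ onto their initial states cannot increase this norm,
and it replaces each $\1-T_l$ by the scalar $1-\frac1{2M}$. The probability is
thus at least $(1-\frac1{2M})^{2M}P/2\ge P/8$.
\end{pf}

The next lemma is a standard form of smoothing; compare~\cite{DR}.

\begin{lemma}\label{lem:smooth}
Let $\sigma>0$ act on $B$, let $\lambda>0$, and let $y$ be a vector. Put
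$G=\|\sigma^{-1/4}[y]_B\sigma^{-1/4}\|_2^2$. There is an operator $T$ on $B$ with
$[Ty]_B\le\lambda\sigma$ and $\|y-Ty\|^2\le G/\lambda$.
\end{lemma}
\begin{pf}
Let $Z$ be the positive part of $[y]_B-\lambda\sigma$, with support projection
$\Pi$, and let $a=\tr\Pi[y]_B$. Then $\tr Z\le a$ and $\lambda\tr\Pi\sigma\le a$.
By the Cauchy--Schwarz inequality,
$a^2\le G\tr\Pi\sigma^{1/2}\Pi\sigma^{1/2}\le G\tr\Pi\sigma\le Ga/\lambda$. Hence
$\tr Z\le G/\lambda$. Apply (F4) to $[y]_B\le Z+\lambda\sigma$ and take $T=T_1$.
\end{pf}

The last lemma is Hoffman's error bound~\cite{Hoffman}.

\begin{lemma}\label{lem:hoffman}
Let $T$ be a real matrix, and suppose that $\mc F=\{p\ge0:Tp=b\}$ is not empty.
There is a constant $C$ such that every $q\ge0$ is within distance $C\|Tq-b\|$ of
$\mc F$.
\end{lemma}

\end{document}
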